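\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{result}{Result}[section]

\title{Minimax Rates for Conditional Modes\\ in Linear Quantile Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the conditional mode at a point $x$ can be estimated when conditional quantiles are linear.
Only the conditional density at $x$ has to be smooth; those at all observed covariate values may be discontinuous.
Our estimator combines multiple quantile regressions with a least squares step.
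We bound its error by a modulus of the design, in fixed or growing dimension, and prove a lower bound with the same modulus.
For a quadratic peak with smoothness $s\ge2$ in fixed dimension, the minimax rate is $n^{-(s-1)/(2s+1)}$ whenever every quadric containing the covariate support also contains $x$.
Otherwise it can be as slow as $n^{-(s-1)/(2s+2)}$.
Flat peaks are also covered, which yields the optimal rate under the assumptions of Ohta and Hara (2017).
\end{abstract}

\section{Introduction}

Modal regression asks for the most likely value $m(x)$ of a response $Y$ given $X=x\in\R^p$.
For skewed data, this is often a better summary than the conditional mean.
Fully nonparametric estimators slow down quickly as $p$ grows~\cite{chen}, and linear modal regression~\cite{kemp,yao} requires non-convex optimization.

Ohta and Hara~\cite{oh} avoided both problems by assuming linear conditional quantiles and differencing the fitted quantiles.
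If the density has two bounded derivatives and falls from its peak at least like $|y-m(x)|^\gamma$, their proof gives a rate close to $n^{-1/(3\gamma)}$.
For $\gamma=2$ and three derivatives, Ota, Kato and Hara~\cite{okh} obtained a rate close to $n^{-1/4}$.
Zhang, Kato and Ruppert~\cite{zkr} improved it to $n^{-2/7}$ by kernel smoothing; see also~\cite{finn}.
This equals the classical optimal rate without covariates~\cite{has,tsy}.

Two questions remain.
The first is the optimal rate under the assumptions of~\cite{oh}, which allow flat peaks.
The second concerns smoothness.
The later results require a smooth density at \emph{every} covariate value, although $m(x)$ depends only on the density at $x$.
There is usually no observation at $x$, so it is not clear that smoothness at $x$ alone can give the classical rate.

We answer both questions.
First, we construct an estimator that needs smoothness only at $x$.
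It attains the covariate-free rate at every point of the covariate support, assuming only bounded density ratios elsewhere.
Under the assumptions of~\cite{oh}, it raises the exponent $1/(3\gamma)$ to the optimal value $2/(5\gamma)$.

Second, we find the minimax rate for each design whose maximal leverage grows slowly enough.
The rate is governed by a modulus built from quadratic forms.
For example, let $Y=V+Zg(V)$, where $V$ is independent of $Z$ and $g$ is an unknown $\frac12$-Lipschitz function.
Suppose that the density of $V$ has three bounded derivatives and a quadratic peak.
The minimax rate for the mode at $Z=0$ is $n^{-1/4}$ if $Z$ is uniform on $\{-1,1\}$.
It is $n^{-2/7}$ if $Z$ is uniform on $\{-1,\frac12,1\}$ or on $[-1,1]$.

Section~\ref{sec:pre} introduces the model and the modulus, and Section~\ref{sec:method} defines the estimator.
Section~\ref{sec:theory} states the upper and lower bounds, which Section~\ref{sec:compare} compares with earlier work.
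Section~\ref{sec:ext} treats unknown smoothness and growing dimension, and Section~\ref{sec:concl} concludes.

\paragraph{Notation}
The covariates $x_1,\dots,x_n$ are deterministic or conditioned upon, and $x_0:=x$.
All have first coordinate $1$, and $\iota:=(1,0,\dots,0)^\top$.
The matrix $\Sigma:=n^{-1}\sum_{i=1}^nx_ix_i^\top$ is assumed invertible. Put
\begin{gather*}
\|g\|_n^2:=\frac1n\sum_{i=1}^ng(x_i)^2,\qquad \|d\|_\Sigma^2:=d^\top\Sigma d,\\
\|d\|_*:=\max_{0\le i\le n}|x_i^\top d|,\qquad \kappa:=\max_{0\le i\le n}x_i^\top\Sigma^{-1}x_i .
\end{gather*}
Then $\kappa\ge p$ and $\|d\|_*\le\sqrt\kappa\|d\|_\Sigma$.
With $r:=\lceil s\rceil-1$, the norm $\|f\|_{C^s(I)}$ is the largest of the suprema of $|f|,\dots,|f^{(r)}|$ on $I$ and the $(s-r)$-H\"older constant of $f^{(r)}$ on $I$.

\section{Preliminaries}\label{sec:pre}

\subsection{Quantile Regression}

In the linear quantile model, $Y_i=x_i^\top\beta(U_i)$, where the $U_i$ are independent and uniform on $(0,1)$ and each $x_i^\top\beta(\cdot)$ is increasing.
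The estimator of Koenker and Bassett~\cite{kb} on a subsample $\mathcal S_1$ is
\begin{equation}\label{eq:qr}
\hat\beta(\tau)\in\argmin_{b\in\R^p}\sum_{i\in\mathcal S_1}\rho_\tau(Y_i-x_i^\top b),\qquad \rho_\tau(y):=y(\tau-\one\{y<0\}).
\end{equation}
Let $Q:=x^\top\beta$, $F$, $f$ and $m$ be the quantile function, distribution function, density and mode at $x$.
We index the coefficients by the response value at $x$, setting $\theta:=\beta\circ F$ and $V_i:=Q(U_i)$. Then
\[
Y_i=x_i^\top\theta(V_i),\qquad x^\top\theta(v)=v,\qquad V_i\text{ has density }f .
\]
The $V_i$ are not observed.
The slope $x_i^\top\theta'$ is the ratio of the conditional densities at $x$ and at $x_i$, taken at the same quantile level.

\subsection{A Modulus of the Design}

Fix $B\ge2$ and $\alpha\in[0,1/2]$, and define the convex set
\[
\mathcal A:=\{a\in\R^p:\ x^\top a=1,\ B^{-1}\le x_i^\top a\le B\text{ for all }i\}.
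\]
Call $(a,u)$ \emph{$h$-admissible} if $a\in\mathcal A$, $a+u\in\mathcal A$ and $\|u\|_*\le h^\alpha$.
For $d,e\in\R^p$ let
\begin{equation}\label{eq:q}
q(z):=(z^\top a)(z^\top e)-(z^\top u)(z^\top d).
\end{equation}
For an admissible pair, $q(x)=x^\top e$. In the spirit of Donoho and Liu~\cite{dl}, define
\[
\sigma(h):=\sup\bigl\{x^\top e:\ (a,u)\text{ is $h$-admissible},\ \|d\|_\Sigma^2+h^{-1}\|q\|_n^2\le1\bigr\}.
\]
Let $\Lambda_1:=x^\top\Sigma^{-1}x\ge1$ be the leverage of $x$.
Let $\Lambda_2\le\infty$ be the supremum of $q(x)^2$ over all quadratic forms with $\|q\|_n\le1$.

\begin{lemma}\label{lem:mod}
The function $\sigma(h)$ is finite and nondecreasing, and $\sigma(h)/\sqrt h$ is nonincreasing. For $h\le1$,
\begin{equation}\label{eq:sand}
\Lambda_1h\le\sigma(h)^2\le\min\{\Lambda_2h,\ 4B^2\Lambda_1h^{2\alpha}\}.
\end{equation}
If $g(z)=(z^\top b_1)(z^\top b_2)+z^\top b_3$ with $\|b_1\|_*\le1$ and $g(x)\ne0$, then also
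\begin{equation}\label{eq:glow}
\sigma(h)^2\ge\frac{g(x)^2}{16h^{-2\alpha}\|b_2\|_\Sigma^2+h^{-1}\|g\|_n^2}.
\end{equation}
\end{lemma}

\section{Proposed Modal Regression Method}\label{sec:method}

Assign each index to $\mathcal S_1$ or $\mathcal S_2$ by independent fair coins, and let $\eta:=\kappa\log n/\sqrt n$.
Fix trimming constants $\tau_0,\varepsilon>0$ with $\tau_0+3\varepsilon<1/2$.
Solve (\ref{eq:qr}) at all multiples $\tau_l$ of $\eta$ in $[\tau_0+\varepsilon,1-\tau_0-\varepsilon]$.
The pilot $\hat\theta$ is the piecewise linear path with
$\hat\theta(x^\top\hat\beta(\tau_l))=\hat\beta(\tau_l)$, and $\hat I$ is its domain.
Thus $x^\top\hat\theta(v)=v$.

Let $k(t):=\max(1-|t|,0)$ and, for a bandwidth $h$, let $k_j(v):=h^{-1}k(v/h-j)$.
For $i\in\mathcal S_2$ define
\begin{gather*}
\hat a_j:=\int k_j\hat\theta'\dd v,\qquad
G_{ij}:=\int k_j(v)\,\one\{Y_i\le x_i^\top\hat\theta(v)\}\,x_i^\top\hat\theta'(v)\dd v,\\
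D_{ij}:=(x_i^\top\hat a_j)G_{i,j+1}-(x_i^\top\hat a_{j+1})G_{ij}.
\end{gather*}
The weight $x_i^\top\hat\theta'$ makes the mean of $G_{ij}$ linear in $x_i$, up to second order in the pilot error, however rough $\theta'$ is.
The combination $D_{ij}$ vanishes unless $V_i$ is within $3h$ of $jh$, so its variance is only $O(h)$.
Its mean is approximately quadratic in $x_i$, which is why quadratic forms govern the rate.

Call $j\in\mathbb Z$ \emph{usable} if $[(j-2)h,(j+3)h]\subset\hat I$.
For such $j$, let $\hat q_{d,e}$ be (\ref{eq:q}) with $a=\hat a_j$ and $u=\hat a_{j+1}-\hat a_j$. We fit both regressions together:
\begin{equation}\label{eq:ls}
(\hat d_j,\hat e_j):=\argmin_{d,e}\sum_{i\in\mathcal S_2}\Bigl\{(G_{ij}-x_i^\top d)^2+\frac{(D_{ij}-\hat q_{d,e}(x_i))^2}{h}\Bigr\}.
\end{equation}
Then $\hat\mu_j:=x^\top\hat e_j/h$ estimates the local average $\mu_j:=A_jf$, where
\[
A_jg:=\int k(t)\int_0^1g((j+t+t')h)\dd t'\dd t .
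\]
Its noise level is measured by
\[
\hat\sigma_j:=\sup_{\hat N_j(d,e)\le1}x^\top e,\qquad
\hat N_j(d,e)^2:=\frac1n\sum_{i\in\mathcal S_2}\Bigl\{(x_i^\top d)^2+\frac{\hat q_{d,e}(x_i)^2}{h}\Bigr\}.
\]
This takes one $2p\times2p$ matrix inversion. Put $\hat\sigma(h):=\max_j\hat\sigma_j$.

Let $P_j$ be the polynomial of degree at most $r$ with $A_{j+l}P_j=\hat\mu_{j+l}$ for $0\le l\le r$.
It exists and is unique, because $j\mapsto A_jP$ is a polynomial of the same degree as $P$.
The density estimator is
\begin{equation}\label{eq:fhat}
\hat f_h(v):=\sum_jk(v/h-j)P_j(v),\qquad v\in\hat J_h,
\end{equation}
where $\hat J_h$ is $\hat I$ with length $(r+4)h$ removed from each end.
Finally, let $\mathcal H$ be the set of integer powers of $2$ in $[h_-,1/\log n]$, where $h_-:=(n\eta^4)^{1/3}$.

\begin{algorithm}[ht]
\caption{Estimation of the conditional mode}\label{alg}
\textbf{Input:} data, target $x$, smoothness $s$, and $\ell\in\{1,\log n\}$.
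\begin{enumerate}
\item Split the sample and compute $\hat\theta$.
\item Let $\hat h$ be the smallest $h\in\mathcal H$ with $\sqrt\ell\,\hat\sigma(h)\le\sqrt n\,h^{s+1}$.
\item Solve (\ref{eq:ls}) with $h=\hat h$ and form (\ref{eq:fhat}).
\item Return the smallest maximizer $\hat m$ of $\hat f_{\hat h}$ on $\hat J_{\hat h}$. Return $0$ if any step is undefined.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} uses linear programs, least squares, and the maximization of a univariate piecewise polynomial.
Like the method of~\cite{oh}, it needs no starting value. It does not use $\alpha$ or $B$.
Several ingredients are familiar: smoothed indicators in quantile regression~\cite{fgh}, joint fitting of related regressions~\cite{zellner}, and sample splitting for a pilot~\cite{schick}.
What is specific to our method is the pair $(G_{ij},D_{ij})$.

\section{Theoretical Analyses}\label{sec:theory}

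Each result below is followed by an outline of its proof. Complete proofs are in the Appendix.

\begin{assumption}
Let $s\ge2$, $\gamma\ge2$, $L\ge1$ and $I:=[Q(\tau_0),Q(1-\tau_0)]$.
The class $\mathcal P$ consists of the models with the following properties.
\begin{enumerate}
\item[\rm A0.] The linear quantile model holds, and $x_i^\top\beta(\cdot)$ is continuous and strictly increasing for $0\le i\le n$.
\item[\rm A1.] $f\ge1/L$ on $I$, and $\|f\|_{C^s(I)}\le L$.
\item[\rm A2.] $F(m)\in[\tau_0+3\varepsilon,1-\tau_0-3\varepsilon]$, and $f(m)-f(v)\ge|v-m|^\gamma/L$ on $I$.
\item[\rm A3.] On $I$, $\theta$ is absolutely continuous, and a version of its derivative satisfies $\theta'(v)\in\mathcal A$ and $\|\theta'(v)-\theta'(v')\|_*\le B|v-v'|^\alpha$.
\end{enumerate}
\end{assumption}

Assumptions A1 and A2 concern only the target, and A2 is the polynomial majorant of~\cite{oh}.
For $\alpha=0$ the last inequality in A3 is automatic, so A3 only bounds the density ratios.

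By Lemma~\ref{lem:mod}, $\sigma(h)/h^{s+1}$ decreases continuously and strictly from $\infty$ to $0$.
We can therefore define $h_n$ and the rate $\Delta_n$ by
\begin{equation}\label{eq:rate}
\sigma(h_n)=\sqrt n\,h_n^{s+1},\qquad
\Delta_n:=\begin{cases}h_n^{(s-1)/(\gamma-1)},&\gamma\le s,\\ h_n^{s/\gamma},&\gamma>s.\end{cases}
\end{equation}
The design and its dimension may vary with $n$, subject only to
\begin{equation}\label{eq:G}
\kappa^4\log^4n\le n\min(h_n,1)^3.
\end{equation}
Unless stated otherwise, the constants $c,C>0$ and the meaning of ``large $n$'' depend only on $(s,\gamma,\alpha,B,L,\tau_0,\varepsilon)$.

\subsection{Convergence of the Conditional Density Estimator}

Let $\mathcal F$ be generated by the split and the responses in $\mathcal S_1$.

\begin{theorem}[Error of $\hat f_h$]\label{th:f}
Assume A0, A1, A3 and (\ref{eq:G}).
For large $n$ there is an event in $\mathcal F$, of probability at least $1-2/n$, on which the following hold for all $h\in\mathcal H$ and all usable $j$:
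\begin{gather}
\hat\sigma_j\le4B\sigma(h),\qquad
\E[(\hat\mu_j-\mu_j)^2\mid\mathcal F]\le\frac{C\hat\sigma_j^2}{nh^2},\label{eq:mse}\\
P\Bigl(|\hat\mu_j-\mu_j|>\frac{C\hat\sigma_j\sqrt{\log n}}{\sqrt n\,h}\Bigm|\mathcal F\Bigr)\le n^{-2}.\label{eq:tail}
\end{gather}
Moreover, almost everywhere on $\hat J_h\cap[jh,(j+1)h]$,
\begin{equation}\label{eq:rec}
|\hat f_h-f|+h|\hat f_h'-f'|\le C\Bigl(h^s+\max_{0\le l\le r+1}|\hat\mu_{j+l}-\mu_{j+l}|\Bigr).
\end{equation}
\end{theorem}

\paragraph{Proof Overview}
The pilot has error $O(\eta)$.
An exact decomposition of $G_{ij}$ shows that both regressions in (\ref{eq:ls}) are correctly specified up to $O(\eta^2/h)$.
The bounds then follow from the normal equations.

\subsection{Convergence of the Conditional Mode Estimator}

\begin{theorem}[Error rate of $\hat m$]\label{th:up}
Assume (\ref{eq:G}) and let $n$ be large. If $\gamma\le s$ and $\ell=1$, then
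\[
\sup_{P\in\mathcal P}P(|\hat m-m|>t\Delta_n)\le C(t^{-2}+n^{-1})\qquad\text{for all }t\ge1 .
\]
If $\gamma>s$ and $\ell=\log n$, then
\[
\sup_{P\in\mathcal P}P\bigl(|\hat m-m|>C(\log n)^{\frac{s}{(2s+1)\gamma}}\Delta_n\bigr)\le C/n .
\]
\end{theorem}

\paragraph{Proof Overview}
The selected bandwidth is $O(\ell^{1/(2s+1)}h_n)$.
By A2, $|\hat m-m|^\gamma$ is at most a constant times the increment of $\hat f_{\hat h}-f$ between $m$ and $\hat m$.
Theorem~\ref{th:f} controls this increment.

\subsection{Optimality}

In this subsection we assume that $\gamma\ge s$ or that $\gamma$ is an even integer.
These are the natural cases: if $\gamma<s$, then A2 and Taylor's formula force the first nonzero derivative of $f$ at $m$ to have even order at most $\gamma$.
We also assume $L\ge L_0(s,\gamma,B,\tau_0)$, so that $\mathcal P$ is not degenerate.

\begin{theorem}[Lower bound for each design]\label{th:low}
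Assume (\ref{eq:G}). For large $n$, every estimator $\bar m$, randomized or not, satisfies
\[
\sup_{P\in\mathcal P}P(|\bar m-m|\ge c\Delta_n)\ge1/4 .
\]
If $\gamma>s$, this also holds with $(\log n/n)^{s/((2s+1)\gamma)}$ in place of $\Delta_n$.
\end{theorem}

\paragraph{Proof Overview}
Take $(a,u,d,e)$ nearly attaining $\sigma(h_n)$.
The first model has slope $\theta'=a+wu$, where $w$ is a bump of width $h_n$.
The second adds $d+we$ to $\theta$, which moves the mode.
The shift $d$ interacts with the bump in the slope and hides part of the change.
To first order, only $w'q(x_i)$ remains visible locally at $x_i$.

\medskip
Thus $\Delta_n$ is the minimax rate when $\gamma\le s$, and is so up to a logarithmic factor when $\gamma>s$.
The next theorem evaluates the rate in two main cases and settles the logarithm in both.

\begin{theorem}[Fixed dimension]\label{th:fixed}
Let the $x_i$ be i.i.d.\ from a fixed law with bounded support $\mathcal X$ spanning $\R^p$, and let $x$ be fixed. Consider two cases.
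\begin{enumerate}
\item[\rm(i)] Either $\alpha=1/2$, or every quadratic form vanishing on $\mathcal X$ vanishes at $x$. The latter holds whenever $x\in\mathcal X$.
\item[\rm(ii)] $\alpha<1/2$, and some $(z^\top b_1)(z^\top b_2)+z^\top b_3$ vanishes on $\mathcal X$ but not at $x$.
\end{enumerate}
For almost every design sequence, the minimax rate in probability over $\mathcal P$ is
\[
\renewcommand{\arraystretch}{1.9}
\begin{array}{c|cc}
&\gamma\le s&\gamma>s\\\hline
\mathrm{(i)}&n^{-\frac{s-1}{(2s+1)(\gamma-1)}}&(\log n/n)^{\frac{s}{(2s+1)\gamma}}\\
\mathrm{(ii)}&n^{-\frac{s-1}{(2s+2-2\alpha)(\gamma-1)}}&n^{-\frac{s}{(2s+2-2\alpha)\gamma}}
\end{array}
\]
Here the constants may also depend on $x$ and the covariate law.
\end{theorem}

\paragraph{Proof Overview}
Lemma~\ref{lem:mod} gives $\sigma(h)\asymp\sqrt h$ in case (i) and $\sigma(h)\asymp h^\alpha$ in case (ii).
In case (ii), an ordinary least squares variant has a single empirical process as its dominant noise, and this removes the logarithm.

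\section{Comparisons with Existing Error Rates}\label{sec:compare}

\begin{result}[Ohta and Hara~\cite{oh}, Theorem 4.4]\label{res:oh}
Assume their conditions A0--A5, which include a bounded third derivative of the quantile function and a majorant of order $\gamma$.
If $h\to0$ and $nh^{6-2\delta}\to\infty$ for a small $\delta>0$, their estimator has error
$O_p(h^{(2-\delta)/\gamma}+n^{-1/2})$.
\end{result}

The statement in~\cite{oh} has an exponent $\gamma_2\ge1/\gamma$ in place of $1/\gamma$, but its proof yields $1/\gamma$.
The rate near $n^{-1/3}$ quoted there corresponds to $\gamma_2=1$. It cannot hold uniformly, even without covariates~\cite{dl}.

\begin{result}[Zhang, Kato and Ruppert~\cite{zkr}, Corollary 1]\label{res:zkr}
Assume their Assumption 1. It requires $x\in\mathcal X$, $f''(m)<0$, and, uniformly over all covariate values, three bounded derivatives of the density and a lower bound on it over a quantile range.
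Then their estimator has error $O_p(h^2+(nh^3)^{-1/2})$, which is $O_p(n^{-2/7})$ for $h\asymp n^{-1/7}$.
\end{result}

First, read the conditions of Result~\ref{res:oh} uniformly over a bounded support, with the modal level interior to the search range.
They then imply ours with $s=2$ and $\alpha=1/2$.
Theorem~\ref{th:fixed}(i) replaces the rate $n^{-1/(3\gamma)+o(1)}$ by the optimal rate, which is $n^{-1/5}$ for $\gamma=2$ and $(\log n/n)^{2/(5\gamma)}$ for $\gamma>2$.
The exponent $1/(3\gamma)$ reappears as the exact minimax exponent in case (ii) with $s=2$ and $\alpha=0$.

Second, the conditions of Result~\ref{res:zkr} imply ours with $(s,\gamma,\alpha)=(3,2,0)$, once covariates outside a large ball are discarded.
The rate $n^{-2/7}$ cannot be improved, but Theorem~\ref{th:fixed}(i) attains it with no derivatives at all away from $x$.
Case (ii) shows that some condition on the design is needed for this.
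Smoothness at all covariate values is also assumed in~\cite{okh,finn} and for the density estimator of~\cite{rw}.
Unlike~\cite{okh,zkr}, we do not derive limit distributions.

Without covariates, the rate $n^{-(s-1)/(2s+1)}$ for $\gamma=2$ is classical~\cite{has,tsy}.
The rate $n^{-1/(2\gamma+1)}$ under a two-sided peak condition is due to Donoho and Liu~\cite{dl} for $\gamma=2$ and to Arias-Castro, Qiao and Zheng~\cite{aqz} in general.
Our bump alternatives for $f$ are of the same standard type. The new part of the lower bound is their embedding in the regression model.

\section{Some Extensions}\label{sec:ext}

\subsection{Unknown Smoothness}

We apply Lepski's method~\cite{lepski}, which Klemel\"a~\cite{klemela} used for the unconditional mode.
Fix an upper bound $\bar s$ on $s$, and use degree $\lceil\bar s\rceil-1$ in place of $r$ in Section~\ref{sec:method}.
Write $|g|_h:=|g|+h|g'|$ and
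\[
\omega(h):=\max_{h'\in\mathcal H,\,h'\ge h}\frac{\hat\sigma(h')\log n}{\sqrt n\,h'} .
\]
Let $\check h$ be the largest $h\in\mathcal H$ such that $|\hat f_h-\hat f_{h'}|_{h'}\le\omega(h')$ almost everywhere on $\hat J_h$ for all $h'<h$ in $\mathcal H$.
Let $\check m$ maximize $\hat f_{\check h}$ on $\hat J_{\check h}$.
This estimator uses none of $s,\gamma,\alpha,B,L$.

\begin{theorem}\label{th:ad}
Assume $2\le s\le\bar s$ and (\ref{eq:G}). For large $n$, with constants also depending on $\bar s$,
\[
\sup_{P\in\mathcal P}P(|\check m-m|>C\Delta_n\log n)\le C/n .
\]
\end{theorem}

\subsection{Growing Dimension}

Roughness away from the target also changes the cost of dimension.

\begin{theorem}\label{th:cube}
Let $p\ge2$ and $x_i=(1,Z_i)$, with $Z_i$ i.i.d.\ uniform on $[-1,1]^{p-1}$.
Let $x=(1,z_0)$, with $z_0$ in the cube and $\|z_0\|_2^2\ge p/4$.
Suppose that $p^4\log^4n=o(n(p/n)^{3/(2s+1)})$.
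Then, with probability tending to one, (\ref{eq:G}) holds and
\[
h_n\asymp\min\bigl\{(p^2/n)^{1/(2s+1)},\ (p/n)^{1/(2s+2-2\alpha)}\bigr\}.
\]
\end{theorem}

For $s=3$ and $\gamma=2$, the minimax rate is therefore $(p/n)^{2/7}$ if $\alpha=1/2$, and $\min\{(p^2/n)^{2/7},(p/n)^{1/4}\}$ if $\alpha=0$.
The two terms cross at $p=n^{1/9}$, which lies in the permitted range.

\section{Conclusion}\label{sec:concl}

Smoothness of the conditional density at the target alone gives the classical rate for the mode at every point of the covariate support.
In general the rate is given by (\ref{eq:rate}), and it can be polynomially slower.
We leave open the best possible growth condition in (\ref{eq:G}), and the exact logarithmic factor for $\gamma>s$ outside the two cases of Theorem~\ref{th:fixed}.

\appendix
\section{Proofs}

We use the matrix Chernoff inequality~\cite[Theorem 1.1]{tropp} in the following form.
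Let $M_i$ be independent positive semidefinite $D\times D$ matrices with $\|M_i\|\le R$, whose means sum to the identity.
Then the spectrum of $\sum_iM_i$ lies in $[1/2,2]$ with probability at least $1-2D\exp(-1/(8R))$.

\subsection*{Proof of Lemma~\ref{lem:mod}}

For $a\in\mathcal A$ and any $u$, solving (\ref{eq:q}) for $x_i^\top e$ gives
\begin{equation}\label{eq:e}
\|e\|_\Sigma\le B(\|q\|_n+\|u\|_*\|d\|_\Sigma).
\end{equation}
Hence $\sigma(h)\le B\sqrt{\Lambda_1}(\sqrt h+h^\alpha)$.
The bound $\sigma(h)^2\le\Lambda_2h$ follows from $q(x)=x^\top e$.
Taking $a=\iota$ and $u=d=0$ gives $\sigma(h)^2\ge\Lambda_1h$.

Both constraints relax as $h$ grows, so $\sigma$ is nondecreasing.
For $t\in(0,1]$, replacing $(u,e)$ by $(tu,te)$ multiplies $q$ by $t$.
Since $\mathcal A$ is convex and $\alpha\le1/2$, this maps the feasible set at $h$ into the feasible set at $t^2h$.
Thus $\sigma(t^2h)\ge t\sigma(h)$.

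For (\ref{eq:glow}), put $t=h^\alpha/4$ and
\[
a=\iota,\quad u=t\{b_1-(x^\top b_1)\iota\},\quad d=-b_2,\quad e=t\{b_3+(x^\top b_1)b_2\}.
\]
Then $x^\top u=0$ and $\|u\|_*\le h^\alpha/2$, so $(a,u)$ is $h$-admissible.
Also $q=tg$ at $x_0,\dots,x_n$. Normalizing $(d,e)$ proves the claim. \qed

\medskip
We record some consequences of (\ref{eq:G}), which says that $h_-\le\min(h_n,1)$.
It gives $\kappa\le n^{1/4}$ and $\eta\le n^{-1/4}$.
By (\ref{eq:sand}), $n^{-1/(2s+1)}\le h_n\le n^{-c}$ for large $n$. For $h\ge h_-$,
\begin{equation}\label{eq:small}
\frac{\eta^2}{h^{3/2}}\le\frac1{\sqrt n},\qquad
\frac{\eta}{h^{3/2}}\le\frac1{\log n},\qquad
\frac{\kappa}{nh^3}\le\frac1{\log^4n}.
\end{equation}
For $h\ge h_n$, Lemma~\ref{lem:mod} gives
\begin{equation}\label{eq:above}
\sigma(h)\le\sqrt n\,h^{s+1}(h_n/h)^{s+1/2}.
\end{equation}

\subsection*{Proof of Theorem~\ref{th:f}}

\paragraph{Step 1: the pilot.}
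On $[\tau_0,1-\tau_0]$, the slope of each $x_i^\top\beta$ lies in $[1/(BL),BL]$.
Fix a grid level $\tau$. Let $W_i=Y_i-x_i^\top\beta(\tau)$, $R=\eta/(4BL\sqrt\kappa)$ and
\[
M(d)=\sum_{i\in\mathcal S_1}\{\rho_\tau(W_i-x_i^\top d)-\rho_\tau(W_i)\}.
\]
Suppose $\|d\|_\Sigma=R$, so that $\|d\|_*\le\eta/(4BL)$. For $|t|\le\eta$ and large $n$,
\[
\E\{\rho_\tau(W_i-t)-\rho_\tau(W_i)\}=\int_0^t\{P(W_i\le y)-\tau\}\dd y\ge\frac{t^2}{2BL}.
\]
Averaging also over the split gives $\E M(d)\ge nR^2/(4BL)$.
The $i$th summand is bounded by $|x_i^\top d|$.
By Hoeffding's inequality, $M(d)\ge nR^2/(8BL)$ except with probability $\exp(-c\kappa\log^2n)$.

The function $M$ is $n$-Lipschitz for $\|\cdot\|_\Sigma$, and the sphere has an $R^2/(16BL)$-net of size at most $n^p$.
There are at most $n$ levels, and $p\le\kappa$.
So with probability at least $1-1/n$, $M>0$ on the whole sphere at every level.
By convexity, $\max_l\|\hat\beta(\tau_l)-\beta(\tau_l)\|_*\le\eta/(4BL)$.

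On this event, consecutive increments of $x_i^\top\hat\beta(\tau_l)$ lie in $[\eta/(2BL),2BL\eta]$ for $0\le i\le n$.
Hence $\hat\theta$ is well defined, and on $\hat I$
\begin{equation}\label{eq:pilot}
c\le x_i^\top\hat\theta'\le C,\qquad\|\hat\theta-\theta\|_*\le C\eta .
\end{equation}
Also $[Q(\tau_0+2\varepsilon),Q(1-\tau_0-2\varepsilon)]\subset\hat I\subset I$.
Under A2, this implies $m\in\hat J_h$ for all $h\in\mathcal H$ and large $n$.

\paragraph{Step 2: linearity of the mean.}
Condition on $\mathcal F$. Let $[(j-2)h,(j+2)h]\subset\hat I$ and $i\in\mathcal S_2$.
Put $g=x_i^\top\hat\theta$ and
\[
\Gamma_j(v):=\int_v^\infty k_j\hat\theta'+k_j(v)\{\hat\theta(v)-\theta(v)\},
\]
where products with $k_j$ are zero off its support. Note that $\Gamma_j$ does not depend on $i$.

Suppose first that $|V_i-jh|>3h/2$.
By A0, (\ref{eq:pilot}) and $\eta=o(h)$, the indicator in $G_{ij}$ is constant on the support of $k_j$, and
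\begin{equation}\label{eq:out}
G_{ij}=x_i^\top\hat a_j\,\one\{V_i\le jh\}=x_i^\top\Gamma_j(V_i).
\end{equation}
Otherwise there is $W\in\hat I$ with $g(W)=Y_i$ and $|W-V_i|\le C\eta$. Then $G_{ij}=\int_W^\infty k_jg'$, so
\[
G_{ij}=\int_{V_i}^\infty k_jg'+k_j(V_i)\{g(V_i)-g(W)\}+\int_W^{V_i}\{k_j(v)-k_j(V_i)\}g'(v)\dd v .
\]
Since $g(W)=x_i^\top\theta(V_i)$, the first two terms equal $x_i^\top\Gamma_j(V_i)$.
The third is $O(\eta^2/h^2)$, because $k_j$ is $h^{-2}$-Lipschitz.
This second case has probability at most $3Lh$.

Let $c_j:=\int\Gamma_j\dd F$. Since $x^\top\Gamma_j(v)=\int_v^\infty k_j$, we obtain
\begin{equation}\label{eq:lin}
|\E[G_{ij}\mid\mathcal F]-x_i^\top c_j|\le C\eta^2/h,\qquad x^\top c_j=\int k_jF .
\end{equation}
For usable $j$ put $e_j:=c_{j+1}-c_j$. Then $x^\top e_j=h\mu_j$ and
\begin{equation}\label{eq:quad}
|\E[D_{ij}\mid\mathcal F]-\hat q_{c_j,e_j}(x_i)|\le C\eta^2/h .
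\end{equation}
Both $G_{ij}$ and $D_{ij}$ are bounded by $C$.
By (\ref{eq:out}), $D_{ij}=0$ when $|V_i-jh|>3h$, so its conditional variance is at most $Ch$.

\paragraph{Step 3: comparison with the modulus.}
For $h\in\mathcal H$ and $[(j-2)h,(j+3)h]\subset I$, define the deterministic vectors $a_j=\int k_j\theta'$ and $u_j=a_{j+1}-a_j$.
By A3, $a_j,a_{j+1}\in\mathcal A$ and $\|u_j\|_*\le Bh^\alpha$.
Let $N_j(d,e)^2=\|d\|_\Sigma^2+h^{-1}\|q\|_n^2$, with $q$ formed from $(a_j,u_j)$.
The pair $(a_j,u_j/B)$ is $h$-admissible. Using it with $(d,e/B)$, and using (\ref{eq:e}), we get
\begin{equation}\label{eq:N}
|x^\top e|\le B\sigma(h)N_j(d,e),\qquad\|d\|_\Sigma+\|e\|_\Sigma\le CN_j(d,e).
\end{equation}
Each of the $n$ summands of $N_j^2$ is therefore at most $C\kappa N_j^2/(nh)$.
There are at most $n$ pairs $(j,h)$.
By the matrix Chernoff inequality and (\ref{eq:small}), with probability at least $1-1/n$ the summands in $\mathcal S_2$ total at least $N_j^2/4$, for all $(j,h)$ and all $(d,e)$.

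Integration by parts gives $\hat a_j-a_j=-\int k_j'(\hat\theta-\theta)$, so $\|\hat a_j-a_j\|_*\le C\eta/h$. Hence
\[
h^{-1/2}\|\hat q_{d,e}-q\|_n\le C\eta h^{-3/2}N_j\le N_j/4 .
\]
It follows that $\hat N_j\ge N_j/4$. So (\ref{eq:ls}) has a unique solution, and $\hat\sigma_j\le4B\sigma(h)$.

\paragraph{Step 4: the least squares error.}
Let $(d^*,e^*)$ represent the functional $(d,e)\mapsto x^\top e$ in the inner product of $\hat N_j$.
Then $\hat N_j(d^*,e^*)=\hat\sigma_j$. With $q^*=\hat q_{d^*,e^*}$, the normal equations give
\[
h(\hat\mu_j-\mu_j)=\frac1n\sum_{i\in\mathcal S_2}\Bigl[(x_i^\top d^*)(G_{ij}-x_i^\top c_j)+\frac{q^*(x_i)}h\{D_{ij}-\hat q_{c_j,e_j}(x_i)\}\Bigr].
\]
Given $\mathcal F$, the summands are independent.
By Cauchy--Schwarz, (\ref{eq:lin}) and (\ref{eq:quad}), the mean of the sum is at most $C\hat\sigma_j\eta^2h^{-3/2}\le C\hat\sigma_j/\sqrt n$ in absolute value.
By Step 2, its variance is at most $C\hat\sigma_j^2/n$. This proves (\ref{eq:mse}).

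By (\ref{eq:N}) and (\ref{eq:small}), each centered summand, including the factor $1/n$, is bounded by $C\sqrt\kappa\,\hat\sigma_j/(nh)\le C\hat\sigma_j/(\sqrt n\log n)$.
Bernstein's inequality gives (\ref{eq:tail}).

\paragraph{Step 5: reconstruction.}
Let $T$ be the Taylor polynomial of $f$ at $jh$ of degree $\lceil s\rceil-1$.
On $[(j-1)h,(j+r+3)h]$ we have $|f-T|+h|f'-T'|\le Ch^s$.
After rescaling by $h$, equivalence of norms gives
\[
|P|+h|P'|\le C\max_{0\le l\le r}|A_{j'+l}P|\qquad\text{on }[jh,(j+1)h]
\]
for $j'\in\{j,j+1\}$ and all polynomials $P$ of degree at most $r$.
Apply this to $P=P_{j'}-T$.
On this interval the two weights $k(v/h-j')$ sum to one and have slopes $\pm1/h$, so (\ref{eq:rec}) follows.
This step is deterministic. It is valid for any numbers $\hat\mu_j$ and any fixed degree $r\ge\lceil s\rceil-1$. \qed

\subsection*{Proof of Theorem~\ref{th:up}}

Work on the event of Theorem~\ref{th:f}.
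By (\ref{eq:above}), the selection rule accepts every $h\in\mathcal H$ with $h\ge(16B^2\ell)^{1/(2s+1)}h_n$.
So $h:=\hat h$ exists, is $\mathcal F$-measurable, and is at most $C\ell^{1/(2s+1)}h_n$.
With $R=\hat f_h-f$ and $\delta=|\hat m-m|$, A2 gives
\begin{equation}\label{eq:basic}
\delta^\gamma\le L\{R(\hat m)-R(m)\}.
\end{equation}

Let $\ell=1$ and $j_0=\lfloor m/h\rfloor$.
By (\ref{eq:mse}), each $\hat\mu_j-\mu_j$ has conditional second moment at most $Ch^{2s}$.
Chebyshev's inequality, summed over $j$, shows that with conditional probability at least $1-C/t^2$,
\[
|\hat\mu_j-\mu_j|\le th^s(1+|j-j_0|)\qquad\text{for all usable }j .
\]
Then (\ref{eq:rec}) gives $|R(v)|+h|R'(v)|\le Cth^s(1+|v-m|/h)$.
Use the bound on $R'$ if $\delta\le h$, and the bound on $R$ if $\delta>h$.
In both cases (\ref{eq:basic}) yields $\delta^\gamma\le Cth^{s-1}\delta$, so $\delta\le Ct\Delta_n$.
Rescaling $t$ proves the first claim.

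Let $\ell=\log n$.
By (\ref{eq:tail}) and (\ref{eq:rec}), $\sup|R|\le Ch^s$ with conditional probability at least $1-1/n$.
Then (\ref{eq:basic}) gives $\delta\le Ch^{s/\gamma}$, which is the second claim. \qed

\subsection*{Proof of Theorem~\ref{th:low}}

In this proof the constants do not depend on $L$, and upper constants $C$ do not depend on the small number $\zeta>0$.
We fix $\zeta$ first and then take $n$ large.

\paragraph{Step 1: densities at the target.}
Choose an even positive density $f_0$ that is smooth away from $0$ and decreasing in $|v|$, with
\[
f_0(v)=c_0(1-|v|^\gamma)\quad(|v|\le\tfrac12),\qquad f_0(v)=c_1\exp(-|v|)\quad(|v|\ge1).
\]
Then $\log f_0$ is Lipschitz, and $f_0\in C^s(\R)$ by the condition on $\gamma$.
Choose a smooth odd $\psi$, supported in $[-1,1]$ and nonnegative on $[0,1]$, with $\psi(t)=t$ for $|t|\le1/4$.
Let its maximum be $1$, attained at a single point where $\psi''<0$. Set
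\[
\tilde f(v)=f_0(v)+\zeta^2h^s\psi((v-v_0)/h),\qquad J=[v_0-h,v_0+h].
\]
For small $h$ and $|v_0|\le1$, this is a density satisfying A1 when $L$ is large.
We now verify A2 and locate the mode $\tilde m$.

\emph{Case $\gamma\le s$.} Take $v_0=0$.
For $|v|\le h/4$ we have $\tilde f(v)=c_0-c_0|v|^\gamma+\zeta^2h^{s-1}v$.
This is stationary at
\[
\tilde m=\{\zeta^2h^{s-1}/(c_0\gamma)\}^{1/(\gamma-1)},
\]
and $\tilde m\le h/8$ for small $\zeta$.
For $v'<v$, the derivative of $|v|^\gamma$ increases by at least $\gamma2^{2-\gamma}(v-v')^{\gamma-1}$ between $v'$ and $v$.
Hence $\tilde f(\tilde m)-\tilde f(v)\ge c|v-\tilde m|^\gamma$ for $|v|\le h/4$.
For $|v|>h/4$ and small $\zeta$,
\[
\tilde f(\tilde m)-\tilde f(v)\ge f_0(0)-f_0(v)-\zeta^2h^s\ge\tfrac{c_0}2\min(|v|,\tfrac12)^\gamma,
\]
and $|v-\tilde m|\le2|v|$.

\emph{Case $\gamma>s$.} Let $R=\{\zeta^2h^s/(4c_0)\}^{1/\gamma}$, so that $h=o(R)$, and take any $J\subset[R/2,R]$.
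We have $h^lR^{\gamma-l}=o(h^s)$ for $l=1,2$.
So the function $t\mapsto\{\tilde f(v_0+ht)-f_0(v_0)\}/(\zeta^2h^s)$ tends to $\psi$ on $[-1,1]$ together with two derivatives, uniformly in $t$ and $v_0$.
Therefore $\tilde f$ has a unique maximizer $\tilde m$ in $J$, and for small $h$
\[
\tilde f(\tilde m)-\tilde f(v)\ge c\zeta^2h^{s-2}(v-\tilde m)^2\ge|v-\tilde m|^\gamma\qquad(v\in J).
\]
Also $\tilde f(\tilde m)\ge f_0(0)+3c_0R^\gamma$.
So for $v\notin J$ the gap $\tilde f(\tilde m)-\tilde f(v)$ is at least $c_0\{3R^\gamma+\min(|v|,\frac12)^\gamma\}$.

In both cases $I$ stays bounded and the modal level tends to $1/2$.
Thus $f_0$, $\tilde f$ and their translates satisfy A1 and A2 for $L\ge L_0$.

\paragraph{Step 2: the transport map.}
Let $F_0$ and $\tilde F$ be the two distribution functions, and let $S=\tilde F^{-1}\circ F_0$.
We have $0\le F_0-\tilde F\le\zeta^2h^{s+1}$, and the difference vanishes off $J$.
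So $S(v)=v$ off $J$, and $0\le S(v)-v\le C\zeta^2h^{s+1}$. Moreover
\[
S'=f_0/\tilde f(S),\qquad S''=\{f_0'-\tilde f'(S)S'^2\}/\tilde f(S).
\]
Since $f_0$ and $f_0'$ are Lipschitz, $|S'-1|\le C\zeta^2h^s$ and $|S''|\le C\zeta^2h^{s-1}$.

\paragraph{Step 3: two regression models.}
Let $h=h_n$. By (\ref{eq:rate}) there are an $h$-admissible pair $(a,u)$ and vectors $d,e$ with
\[
x^\top e=\zeta h^{s+1}/2,\qquad\|d\|_\Sigma^2+h^{-1}\|q\|_n^2\le\zeta^2/n .
\]
Replace $(a,u)$ by $((1-\sqrt h)a+\sqrt h\,\iota,\ (1-\sqrt h)u)$.
Now the segment from $a$ to $a+u$ satisfies the inequalities defining $\mathcal A$ with margin $\sqrt h/2$.
The value $q(x_i)$ becomes $(1-\sqrt h)q(x_i)+\sqrt h\,x_i^\top e$. By (\ref{eq:e}), the new vectors satisfy
\begin{equation}\label{eq:budget}
\|d\|_\Sigma^2+\|e\|_\Sigma^2+h^{-1}\|q\|_n^2\le C\zeta^2/n .
\end{equation}
By (\ref{eq:small}), $\nu:=\|d\|_*+\|e\|_*\le C\sqrt{\kappa/n}=o(h^{3/2})$.

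Put $w(v)=(S(v)-v)/x^\top e$.
It is nonnegative and supported in $J$, and $|w^{(l)}|\le C\zeta h^{-l}$ for $l=0,1,2$.
In particular $w\le1$ for small $\zeta$. Define
\[
\vartheta_0(v)=va+u\int_{-\infty}^vw,\qquad\vartheta_1(v)=\vartheta_0(v)+d+w(v)e .
\]
For $l=0,1$, let $P_l$ be the model with $\beta=\vartheta_l\circ F_0^{-1}$.
We have $x^\top\vartheta_0(v)=v$ and $x^\top\vartheta_1(v)=S(v)+x^\top d$.
So the densities at the target are $f_0$ and $\tilde f(\cdot-x^\top d)$.

Under $P_0$, $\theta'=a+wu$. Under $P_1$,
\[
\theta'(S(v)+x^\top d)=a+w(v)u+\pi(v),\qquad
\pi:=\frac{w'\{e-(x^\top e)(a+wu)\}}{S'} .
\]
Here $x^\top\pi=0$ and $\|\pi\|_*+h\|\pi'\|_*\le C\nu/h=o(\sqrt h)$.
The margin shows that $\theta'\in\mathcal A$ everywhere in both models.
Since $\|u\|_*\le h^\alpha$, $\alpha\le1/2$ and $S'\ge1/2$, both models also satisfy
\[
\|\theta'(v)-\theta'(v')\|_*\le(C\zeta+o(1))h^\alpha\min(1,|v-v'|/h)\le B|v-v'|^\alpha .
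\]
Hence $P_0,P_1\in\mathcal P$.

The two modes are $0$ and $\tilde m+x^\top d$.
By (\ref{eq:sand}), $|x^\top d|\le\sqrt{\Lambda_1/n}\le h^{s+1/2}$.
This is $o(\Delta_n)$, because $\Delta_n\ge h^{s-1}$.
By Step 1, the modes differ by at least $c(\zeta)\Delta_n$.

\paragraph{Step 4: the divergence.}
Fix $i$. Put $g=x_i^\top\vartheta_0$, $\delta=x_i^\top(d+we)$ and $\nu_i=|x_i^\top d|+|x_i^\top e|$.
Then $g'\in[1/B,B]$, $|g''|\le C/h$ and $|g'''|\le C/h^2$.
Define the increasing bijection $T$ of $\R$ by $g(T(v))=g(v)+\delta(v)$.
We have $|T(v)-v|\le B\nu_i$, and Taylor's formula gives
\[
T(v)-v=\frac{\delta}{g'}+O(\nu_i^2/h),\qquad g'(T)=g'+\frac{g''\delta}{g'}+O(\nu_i^2/h^2).
\]
Since $g'=x_i^\top(a+wu)$, there is an exact cancellation:
\[
\delta'g'-g''\delta=w'\{(x_i^\top e)(x_i^\top a)-(x_i^\top u)(x_i^\top d)\}=w'q(x_i).
\]
Now $T'-1=\{g'+\delta'-g'(T)\}/g'(T)$.
This vanishes for $|v-v_0|>2h$, because $B\nu<h$. Therefore
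\[
|T'-1|\le C\Bigl(\frac{|q(x_i)|}h+\frac{\nu_i^2}{h^2}\Bigr)\one\{|v-v_0|\le2h\}.
\]

The variable $(g\circ T)^{-1}(Y_i)$ has density $f_0$ under $P_1$ and density $f_0(T)T'$ under $P_0$.
Also $f_0(T)/f_0=1+O(\nu_i)$.
So the $\chi^2$ divergence for the $i$th observation is at most
\[
C\{\nu_i^2+q(x_i)^2/h+\nu_i^4/h^3\}\le C\{\nu_i^2+q(x_i)^2/h\}.
\]
Summing over $i$ and using (\ref{eq:budget}) gives $\mathrm{KL}(P_0\|P_1)\le C\zeta^2$.
For small $\zeta$, Pinsker's inequality bounds the total variation distance by $1/2$.
Under one of the two models, any estimator then misses the mode by at least half the separation with probability at least $1/4$.

\paragraph{Step 5: the logarithmic bound.}
Let $\gamma>s$ and $h=(\log n/n)^{1/(2s+1)}$, and use models with $\theta(v)=v\iota$.
There are $M\asymp R/h$ disjoint windows $J\subset[R/2,R]$, and $M\ge n^{c'}$ for large $n$, with $c'=c'(s,\gamma)>0$.
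They give densities $\tilde f_1,\dots,\tilde f_M$ whose modes are at least $R/2$.
For $j\ne l$ we have $\int\tilde f_j\tilde f_l/f_0=1$, while $\int\tilde f_j^2/f_0\le1+C\zeta^4h^{2s+1}$.
So the $\chi^2$ divergence of $M^{-1}\sum_j\tilde f_j^{\otimes n}$ from $f_0^{\otimes n}$ is at most $n^{C\zeta^4}/M$.
This tends to zero for small $\zeta$, and the same testing argument completes the proof. \qed

\subsection*{Proof of Theorem~\ref{th:fixed}}

The quadratic forms, modulo those vanishing on $\mathcal X$, form a finite-dimensional space.
By the strong law, almost surely for large $n$, $\|q\|_n^2\asymp\E q(X)^2$ uniformly in $q$.
This covers linear forms too, because of the intercept.
Hence $\kappa=O(1)$, and (\ref{eq:G}) holds because $h_n\ge n^{-1/5}$.

In case (i), either $\alpha=1/2$ or $\Lambda_2=O(1)$, so (\ref{eq:sand}) gives $\sigma(h)\asymp\sqrt h$.
In case (ii), rescale $b_1$ and $b_2$ so that $\|b_1\|_*\le1$.
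Then (\ref{eq:sand}) and (\ref{eq:glow}) give $\sigma(h)\asymp h^\alpha$.
Theorems~\ref{th:up} and~\ref{th:low} now prove everything except the upper bound in case (ii) with $\gamma>s$.

For that case, take a deterministic $h\in\mathcal H$ with $h\asymp h_n$, and replace $\hat\mu_j$ by
\[
\tilde\mu_j=\frac1h\sum_{i\in\mathcal S_2}\lambda_i(G_{i,j+1}-G_{ij}),\qquad
\lambda_i=x^\top\Bigl(\sum_{l\in\mathcal S_2}x_lx_l^\top\Bigr)^{-1}x_i .
\]
With probability tending to one, $\max_i|\lambda_i|\le C/n$ and $\sum_i\lambda_ix_i=x$.
Condition on $\mathcal F$, on this event and that of Theorem~\ref{th:f}.
By (\ref{eq:lin}) and (\ref{eq:small}), the bias of $h\tilde\mu_j$ is $O(\sqrt{h/n})$.

Let $\hat u_j=\hat a_{j+1}-\hat a_j$, so that $\|\hat u_j\|_2\le C(h^\alpha+\eta/h)\le Ch^\alpha$.
By (\ref{eq:out}), $G_{i,j+1}-G_{ij}$ equals $x_i^\top\hat u_j\one\{V_i\le jh\}$ plus a bounded term supported on $\{|V_i-jh|\le3h\}$.
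By Bernstein's inequality, the centered weighted sums of the latter terms are $O_p(\sqrt{h\log n/n})$, uniformly in $j$.
The former terms contribute $\hat u_j^\top\Xi(jh)$, where
\[
\Xi(t)=\sum_{i\in\mathcal S_2}\lambda_ix_i(\one\{V_i\le t\}-F(t)).
\]
Symmetrize, order the $V_i$, and apply Doob's inequality to the partial sums.
This gives $\E\sup_t\|\Xi(t)\|_2\le C/\sqrt n$.
Since $\alpha<1/2$, we conclude that $\max_j|\tilde\mu_j-\mu_j|=O_p(h^{\alpha-1}/\sqrt n)=O_p(h^s)$, uniformly over $\mathcal P$.
Now (\ref{eq:rec}) and (\ref{eq:basic}) give error $O_p(h^{s/\gamma})$. \qed

\subsection*{Proof of Theorem~\ref{th:ad}}

By Theorem~\ref{th:f}, with probability at least $1-C/n$, for all $h\in\mathcal H$,
\[
|\hat f_h-f|_h\le C\Bigl(h^s+\frac{\omega(h)}{\sqrt{\log n}}\Bigr),\qquad
\omega(h)\le\frac{4B\sigma(h)\log n}{\sqrt n\,h}.
\]
The second bound uses that $\sigma(h)/h$ is decreasing.
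Let $h_\circ$ be the smallest $h\in\mathcal H$ with $\omega(h)\le h^s\sqrt{\log n}$.
By (\ref{eq:above}), it exists and $h_\circ\le C(\log n)^{1/(2s+1)}h_n$.

For $h'<h_\circ$ in $\mathcal H$ we have $\omega(h')\ge\omega(h_\circ/2)>2^{-s}h_\circ^s\sqrt{\log n}$. Hence
\[
|\hat f_{h_\circ}-\hat f_{h'}|_{h'}\le C\omega(h')/\sqrt{\log n}\le\omega(h'),
\]
so $\check h\ge h_\circ$.
Consequently $R=\hat f_{\check h}-f$ satisfies $|R|_{h_\circ}\le Ch_\circ^s\sqrt{\log n}$ on $\hat J_{\check h}$.
Thus $|R|\le Ch_n^s\log n$ and $|R'|\le Ch_n^{s-1}\log n$.
By (\ref{eq:basic}), $\delta=|\check m-m|$ satisfies $\delta^\gamma\le C\min(h_n^s,h_n^{s-1}\delta)\log n$, and the claim follows. \qed

\subsection*{Proof of Theorem~\ref{th:cube}}

Products of Legendre polynomials give an orthonormal basis of the polynomials of degree at most two on the cube.
It has at most $p^2$ elements, each bounded by $3$, and $p$ of them span the affine functions.
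The growth assumption implies $p^4\le n$ for large $n$.
By the matrix Chernoff inequality, with probability tending to one,
$\frac12\E q^2\le\|q\|_n^2\le2\E q^2$ for all these polynomials.
Hence $\Lambda_1\le\kappa\le Cp$ and $\Lambda_2\le Cp^2$.

In (\ref{eq:glow}), take $b_1=b_2=(0,z_0)/p$ and $b_3=0$.
Then $\|b_1\|_*\le1$, $g(x)\ge1/16$, $\|b_2\|_\Sigma^2\le C/p$ and $\|g\|_n^2\le C/p^2$.
Together with (\ref{eq:sand}), this gives
\[
\sigma(h)^2\asymp\min(p^2h,\ ph^{2\alpha})\qquad(h\le1).
\]
Solving (\ref{eq:rate}) yields the stated order of $h_n$.
In particular $h_n\ge c(p/n)^{1/(2s+1)}$, so (\ref{eq:G}) holds. \qed

\end{document}
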